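# False roots in weighted quantile regression for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression for longitudinal data gains efficiency when the signs of the residuals are weighted by an inverse correlation matrix. The weighted equation no longer comes from a convex loss, and we ask whether it still determines the regression parameter. For fixed weights, and for a class of symmetric errors that includes the normal and Student distributions, it does so for every design if and only if the best linear predictor of each sign indicator from the others always lies in $[0,1]$. The efficient weights pass this test when the errors are driven by a reversible Markov process, and then every root is consistent and asymptotically normal. For Gaussian Matérn errors they pass at all quantiles and visit times exactly when the smoothness is at most $1/2$. If a general stationary correlation matrix is re-estimated along with the regression parameter, then with four or more visits every error distribution has a design with false roots. As an illustration, we prove that false roots occur in a two-group trial with linear time trends and normal AR(1) errors.

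## 1. Introduction

In a longitudinal study each subject is measured several times, and an efficient analysis must use the dependence between these measurements. For mean regression this is usually done with the generalized estimating equations of Liang and Zeger (1986). Sutradhar (2003) recommended an unrestricted stationary working correlation, which covers the autoregressive, moving average and exchangeable structures at once.

Quantile regression (Koenker and Bassett, 1978) has been adapted in the same way. Jung (1996) weighted the signs of the residuals by their inverse covariance matrix. Fu and Wang (2012) and Leng and Zhang (2014) combined working correlations with the induced smoothing of Brown and Wang (2005). Lu and Fan (2013) gave the signs an unrestricted stationary correlation matrix, re-estimated during the iteration. Their consistency proof asserts that the true parameter is the only root of the expected estimating function. Under working independence this follows from convexity, but weighting removes the convexity. Their condition that the negative Jacobian be positive definite would restore uniqueness for fixed weights if it held on the whole parameter set, but it is not derived from the model.

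Estimating equations can have several roots (Small et al., 2000), and efficient instruments can fail to identify a parameter (Domínguez and Lobato, 2004). Asymptotic theory for longitudinal data therefore often proves only that some sequence of roots is consistent (Balan and Schiopu-Kratina, 2005). We know of no characterization of the weights for which the quantile equation has only the true root.

The closest mathematical results come from control theory. Willems and Brockett (1968) characterized the matrices $W$ for which $u^TWg(u)\ge0$ whenever one monotone function $g$, with $g(0)=0$, is applied to every coordinate. D'Amato et al. (2001) used diagonally dominant matrices for repeated nonlinearities. Heath et al. (2020) gave a weighted dominance condition for functions that are not odd. Our sufficiency argument is of this type.

In this paper we give a necessary and sufficient condition on fixed weights, and we test it on the efficient weights of common error processes. We then find exactly how many visits are needed before re-estimating the correlations can create false roots. The two procedures behave differently. Under the errors simulated by Lu and Fan, estimating the correlations once excludes false roots for every design. Re-estimating them can produce false roots even in a two-group linear trend model.

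Section 2 sets out the equations and the condition. Section 3 states the general results, Section 4 applies them to error models, and Section 5 treats the two-group model. Section 6 concludes. The regularity conditions and all proofs are in the Appendix.

## 2. Weighted estimating equations

Each of $m$ independent subjects is seen $n\ge2$ times, and
$$y_i=X_i\beta_\tau+\varepsilon_i ,$$
where $X_i$ is an $n\times p$ matrix with rows $x_{ij}^T$. Each $\varepsilon_{ij}$ is distributed as $e-q$, where $e$ has distribution function $F$ and $F(q)=\tau\in(0,1)$. Conditions A1 and A2 of the Appendix are assumed throughout. A *design* is a law of $X_i$ that satisfies A2. The density matrix $\Gamma_i$ of Lu and Fan is here a multiple of the identity, and we omit it.

Let $\psi_\tau(u)=\tau-I(u<0)$. Scalar functions act on vectors coordinatewise. For a symmetric positive definite matrix $W$, the weighted estimating function and its smoothed version are
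$$U(\beta;W)=\sum_{i=1}^m X_i^TW\psi_\tau(y_i-X_i\beta),\qquad \tilde U(\beta;W)=E_Z\,U(\beta+\Omega^{1/2}Z;W),$$
where $Z\sim N(0,I_p)$. The efficient choice is $W=C_\tau^{-1}$, where $C_\tau$ is the correlation matrix of $\psi_\tau(\varepsilon_i)$.

The PQR method of Lu and Fan estimates $C_\tau$ by the Toeplitz matrix $\hat C(\beta)$ whose entry at lag $\ell$ is
$$\hat\rho_\ell(\beta)=\frac{\sum_i\sum_{j\le n-\ell}\psi_{ij}\psi_{i,j+\ell}/(n-\ell)}{\sum_i\sum_{j\le n}\psi_{ij}^2/n},\qquad \psi_{ij}=\psi_\tau(y_{ij}-x_{ij}^T\beta). \tag{1}$$
The *updated* equation is $\tilde U(\beta;\hat C(\beta)^{-1})=0$. The *frozen* equation uses instead the weight $\hat C(\hat\beta_{WI})^{-1}$, where $\hat\beta_{WI}$ is the working independence estimator.

Put $\delta=\beta-\beta_\tau$ and $g(u)=F(q+u)-\tau$. The expectation of $-U/m$ is
$$H(\delta;W)=E\{X^TWg(X\delta)\}.$$
Let $\bar C(\delta)$ be obtained from (1) by replacing the sums over $i$ with expectations. For fixed weights, a *false root* is a zero $\delta\ne0$ of $H(\delta;W)$. For the updated equation it is a zero $\delta\neq0$ of $H(\delta;\bar C(\delta)^{-1})$. We define the latter function only where $\bar C(\delta)$ is positive definite, so a false root always has a valid correlation matrix.

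An equation has a *persistent* false root in a compact set $K\not\ni0$ if its population function is defined on $K$ and every continuous map that is uniformly close enough to it has a zero in $K$.

Now let $C$ be a positive definite correlation matrix and $W=(w_{jk})=C^{-1}$. If binary variables have means $\tau$ and correlation matrix $C$, the best linear predictor of the $j$th from the others is
$$\pi_j(z)=\tau-\sum_{k\ne j}\frac{w_{jk}}{w_{jj}}(z_k-\tau).$$
We call $C$ **$\tau$-proper** if $0\le\pi_j(z)\le1$ for all $j$ and all $z\in\{0,1\}^n$. It is *strictly* $\tau$-proper if these inequalities are strict. Qaqish (2003) used a similar range condition, on prediction from the preceding variables, to simulate binary data.

Write $w^\pm=\max(\pm w,0)$ and
$$\kappa=\frac{\max(\tau,1-\tau)}{\min(\tau,1-\tau)},\qquad s_j=w_{jj}-\sum_{k\ne j}(w_{jk}^-+\kappa w_{jk}^+).$$

**Lemma 2.1.** *The following are equivalent:*

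*(a) $C$ is $\tau$-proper;*

*(b) $s_j\ge0$ for all $j$;*

*(c) $(2z_j-1)\{W(z-\tau\mathbf 1)\}_j\ge0$ for all $j$ and all $z\in\{0,1\}^n$.*

*Strict properness means that all $s_j>0$. Principal submatrices of a $\tau$-proper matrix are $\tau$-proper.*

## 3. Identification and asymptotic properties

Some statements use the shape condition A3. It holds for the normal, logistic and Laplace distributions, and for Student distributions with at least one degree of freedom.

**Theorem 3.1.** *Let $W=C^{-1}$ be fixed.*

*(i) If $C$ is not $\tau$-proper, then for every $F$ some finitely supported design with $p=2$ has a persistent false root.*

*(ii) If $C$ is $\tau$-proper and A3 holds, no design has a false root.*

*(iii) If $W$ has nonpositive off-diagonal entries and positive row sums, no design has a false root, for any $F$ and $\tau$.*

Under A3, properness is thus necessary and sufficient, and the criterion does not depend on $F$. The next theorem gives the corresponding classification for the updated equation.

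**Theorem 3.2.** *(i) Suppose that $n\ge4$, or that $n=3$ and $\tau\ne1/2$. For every joint distribution of the errors, some finitely supported design with $p=2$ gives the updated equation a persistent false root.*

*(ii) Suppose that $n=2$, or that $n=3$ and $\tau=1/2$. Under A3, no design gives the updated equation a false root.*

Part (i) includes independent errors. At a wrong value of $\beta$, formula (1) reads the pattern of the misfit as serial correlation, and the resulting weights can cancel that misfit.

These population results carry over to samples. No compact parameter set is needed.

**Theorem 3.3.** *Assume A4.*

*(i) Let $\hat W\to W=C^{-1}$ in probability, with $C$ strictly $\tau$-proper. Suppose that A3 holds or that $W$ has nonpositive off-diagonal entries. With probability tending to one, $\tilde U(\cdot\,;\hat W)$ has a zero. Uniformly over all its zeros $\tilde\beta\in\mathbb R^p$,*
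$$\sqrt m(\tilde\beta-\beta_\tau)=G^{-1}m^{-1/2}U(\beta_\tau;W)+o_p(1)\ \to\ N(0,G^{-1}VG^{-1}),$$
*where $G=F'(q)E(X^TWX)$ and $V=\tau(1-\tau)E(X^TWC_\tau WX)$.*

*(ii) If $H(\cdot\,;W)$ has a persistent false root in $K$ and $\hat W\to W$ in probability, then $\tilde U(\cdot\,;\hat W)$ has a zero in $\beta_\tau+K$ with probability tending to one.*

*(iii) If the updated equation has a persistent false root in $K$, then with probability tending to one some $\beta\in\beta_\tau+K$ satisfies $\tilde U(\beta;\hat C(\beta)^{-1})=O(1)$.*

The tolerance in (iii) is the size of one subject's contribution. It allows for the jumps of $\hat C(\beta)$ and is negligible beside the sampling variation of order $\sqrt m$.

## 4. Error models

We now ask when the efficient weights are proper. The visit times $t_1<\dots<t_n$ need not be equally spaced. Call $c$ an *exponential mixture* if
$$c(t)=\int_{[0,\infty]}e^{-\lambda t}\,\mu(d\lambda),\qquad t\ge0,$$
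where $\mu$ is a probability measure not concentrated at $0$. For $\lambda=\infty$ the integrand is $I(t=0)$.

**Theorem 4.1.** *If $c$ is an exponential mixture, then $C=\{c(|t_j-t_k|)\}$ is positive definite, and $C^{-1}$ has nonpositive off-diagonal entries and positive row sums. The matrix $C_\tau$ has this form, at every $\tau$, in both of the following cases.*

*(a) $\varepsilon_{ij}=\phi(\xi_i(t_j),\eta_{ij})$, where $\xi_i$ is a stationary reversible Markov process with a strongly continuous $L^2$ semigroup, the $\eta_{ij}$ are i.i.d. and independent of $\xi_i$, and the signs at the $n$ visits are not almost surely equal.*

*(b) The errors have a stationary Gaussian copula whose correlation function is an exponential mixture.*

The matrix statement belongs to classical potential theory; see Hirsch (1972) and Dellacherie et al. (2014). We include a finite-dimensional proof.

Case (a) covers the sum of a random intercept, an Ornstein–Uhlenbeck process and measurement error. It also covers the three error models simulated by Lu and Fan, under their usual constructions. These are a Gaussian AR(1) process with positive correlation, the sum of squares of two independent copies, and one copy multiplied by an independent random scale. For these models at equally spaced visits, $\hat C(\hat\beta_{WI})\to C_\tau$. Theorem 3.3(i) then shows that **all roots of the frozen equation are consistent and attain the efficient variance, for every design**.

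Other Gaussian dependence structures can make the efficient weights improper.

**Theorem 4.2.** *Let the errors have a nondegenerate Gaussian copula with correlations $r_{jk}$, and put $d_{jk}=(1-r_{jk})/(1+r_{jk})$.*

*(i) If all $r_{jk}\geq0$ and $d_{jl}>d_{jk}+d_{kl}$ for some distinct $j,k,l$, then $C_\tau$ is not $\tau$-proper when $\tau$ is close enough to $0$ or $1$.*

*(ii) If all $r_{jk}>0$ and $d_{jl}<d_{jk}+d_{kl}$ for all distinct $j,k,l$, then $C_\tau$ is strictly $\tau$-proper when $\tau$ is close enough to $0$ or $1$.*

*(iii) Let $r_{jk}=r(|j-k|h)$, where $r$ is the correlation function of a stationary Gaussian process with nondegenerate finite-dimensional distributions and finite fourth spectral moment. If $n\ge4$, or if $n=3$ and $\tau\ne1/2$, then $C_\tau$ is not $\tau$-proper for all small $h>0$.*

For example, by (i), Gaussian MA(1) errors with lag-one correlation above $1/3$ give improper weights at extreme quantiles when $n\geq3$. For two standard families the boundary is exact.

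**Corollary 4.1.** *For a Gaussian copula with $r(t)=\exp(-|t|^\alpha)$, $0<\alpha\le2$, the matrix $C_\tau$ is $\tau$-proper for all $\tau$ and all visit times if and only if $\alpha\le1$. For the Matérn correlation with smoothness $\nu$, the same holds if and only if $\nu\le1/2$.*

## 5. A two-group example

The designs constructed for Theorems 3.1 and 3.2 contain a rare covariate value of high leverage. The updated equation can fail without one. Consider the model that Jung (1996) and Lu and Fan (2013) fitted to a trial of labor pain medication,
$$y_{ij}=\beta_0+\beta_1R_i+\beta_2T_{ij}+\beta_3R_iT_{ij}+\varepsilon_{ij},$$
where $R_i$ indicates the group and $T_{ij}=j$. Let $P(R_i=1)=1/2$ and $\tau=1/2$. Take the errors from one of Lu and Fan's simulation settings: $n=4$, with jointly normal errors of mean zero and covariance $0.9^{|j-k|}$.

**Theorem 5.1.** *In this model the updated equation has persistent false roots in four disjoint sets. In each set the time slope of one group is wrong by between $2$ and $6$ error standard deviations per visit. The frozen equation has no false root.*

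The estimated correlation matrix is positive definite at these false roots, so checking its definiteness does not detect them.

## 6. Conclusion

For the error distributions in A3, fixed weights identify the quantile regression parameter for all designs exactly when the implied linear predictors are probabilities. Re-estimating an unrestricted stationary correlation loses this guarantee from three visits onward, or from four at the median.

The results suggest two safeguards. One is to freeze $\hat C$ at the working independence fit and check the $n$ inequalities $s_j>0$. The other is to update only within the exponential mixtures. Theorems 3.1(iii) and 4.1, applied at each $\delta$, then exclude false population roots whatever the true dependence is.

We have not shown that a Newton–Raphson iteration started at $\hat\beta_{WI}$ reaches a false root, and our results do not contradict the simulations of Lu and Fan. We have not treated their adjusted (AQR) variant, or errors whose marginal distribution changes between visits.

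## Appendix

The regularity conditions are as follows.

**A1.** The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $X_i$. The function $F$ is continuous and has a positive derivative at $q$.

**A2.** $X_i$ is bounded, its first column is $\mathbf 1$, and $E(X_i^TX_i)$ is positive definite.

**A3.** $F$ has a positive even density $f$, and $f^{-1/2}$ is convex.

**A4.** The possibly random matrix $\Omega$ is positive definite and $\Omega=O_p(1/m)$.

By A1, $g$ is nondecreasing and uniformly continuous, $ug(u)>0$ for $u\ne0$, $g(-\infty)=-\tau$ and $g(\infty)=1-\tau$.

We establish persistence by the following form of the Poincaré–Miranda theorem.

**Boundary test.** Let $K=\prod_lK_l$ be a product of closed balls with centres $o_l$, and let $J=(J_l)$ be continuous on $K$. Suppose that, for each $l$, $(\delta_l-o_l)^TJ_l(\delta)$ has one strict sign on $\{\delta\in K:\delta_l\in\partial K_l\}$. Then $J$ has a zero in $K$, and so does every continuous map uniformly close enough to $J$.

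Indeed, change the signs of the blocks so that all these products are positive. By Brouwer's theorem, $\delta\mapsto\operatorname{proj}_K\{\delta-J(\delta)\}$ has a fixed point. The sign condition forces it into the interior, where $J=0$. That condition is preserved by small perturbations.

**Proof of Lemma 2.1.** Optimizing over each $z_k$ gives
$$w_{jj}\min_z\pi_j=\tau w_{jj}-\sum_{k\ne j}\{\tau w_{jk}^-+(1-\tau)w_{jk}^+\}.$$
The same expression with $\tau$ and $1-\tau$ exchanged equals $w_{jj}(1-\max_z\pi_j)$. This proves that (a) and (b) are equivalent, also in their strict forms. The identity $\{W(z-\tau\mathbf 1)\}_j=w_{jj}\{z_j-\pi_j(z)\}$ gives (c).

Deleting index $l$ from $C$ replaces $W$ by the matrix $W'$ with entries
$$w'_{jk}=w_{jk}-w_{jl}w_{lk}/w_{ll}. \tag{2}$$
Given a binary vector $z_{-l}$, set $z_l=\pi_l(z)\in[0,1]$. Then $\{W'(z_{-l}-\tau\mathbf 1)\}_j=\{W(z-\tau\mathbf 1)\}_j$ for $j\ne l$. The inequality in (c) is affine in $z_l$, so it holds at this value. ∎

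**Lemma A.1.** *Assume A3 and put*
$$B(u,v)=\kappa\{ug(u)+vg(v)\}+ug(v)+vg(u).$$
*Then $B\ge0$. Equality requires $u=-v$ if $\kappa=1$, and $u=v=0$ if $\kappa>1$.*

The bound of Heath et al. (2020) uses the constant $\sup_u|g(u)/g(-u)|$. For Student errors with $\tau\ne1/2$ this exceeds $\kappa$, so it would not match our necessary condition.

**Proof.** If $\kappa=1$, then $g$ is odd and strictly increasing, and $B=(u+v)\{g(u)+g(v)\}$. This settles that case. By symmetry, assume now that $\tau<1/2$, so that $q<0$.

First we show that $1/F$ is convex. With $h=f^{-1/2}$ we have $(1/F)'=-(hF)^{-2}$, so it suffices that $(hF)'=h'F+1/h\ge0$ almost everywhere. This is clear where $h'\ge0$. Where $h'(x)<0$, convexity gives
$$F(x)\le\int_0^\infty\{h(x)+|h'(x)|t\}^{-2}dt=\frac1{h(x)|h'(x)|}.$$

Next we show that
$$|g(v)|\le\kappa|g(-\kappa v)|\quad\text{for all }v. \tag{3}$$
The density is even and unimodal, so $f(q-t)\le f(q+t)$ for $t>0$. This gives (3) for $v\le0$. For $v>0$, let $L(x)=1/F(-x)$. Since $L$ is convex and $q<-q$,
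$$L(-q+\kappa v)-L(-q)\ge\kappa\{L(-q+v)-L(-q)\}\ge\kappa\{L(q+v)-L(q)\}.$$
Also $L(-q)=1/\tau=\kappa L(q)$. Hence $L(-q+\kappa v)\ge\kappa L(q+v)$, that is, $\kappa F(q-\kappa v)\le1-F(q+v)$. As $\kappa\tau=1-\tau$, this is (3).

If $uv\ge0$, every term of $B$ is nonnegative and the lemma is clear. Otherwise assume $|u|\ge|v|>0$, and write
$$B=|g(u)|(\kappa|u|-|v|)+|g(v)|(\kappa|v|-|u|).$$
This is positive if $|u|\le\kappa|v|$. If $|u|>\kappa|v|$, then (3) gives $|g(v)|\le\kappa|g(u)|$. Therefore $B\ge(\kappa^2-1)|v||g(u)|>0$. ∎

**Proof of Theorem 3.1.** We begin with (ii) and (iii). The definition of $s_j$ gives the identity
$$u^TWg(u)=\sum_js_ju_jg(u_j)+\sum_{j<k}w_{jk}^-(u_j-u_k)\{g(u_j)-g(u_k)\}+\sum_{j<k}w_{jk}^+B(u_j,u_k). \tag{4}$$
In case (iii) the last sum is absent and the $s_j$ are the row sums. So (4) is positive for $u\ne0$.

In case (ii) every term is nonnegative. Suppose that all vanish. Then $s_ju_j=0$ for all $j$, and $u_j=u_k$ whenever $w_{jk}<0$. Whenever $w_{jk}>0$, the equality case of Lemma A.1 holds. Every term of (4) therefore also vanishes when $g$ is replaced by the identity function. Thus $u^TWu=0$ and $u=0$.

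In both cases, A2 gives $\delta^TH(\delta;W)=E\{(X\delta)^TWg(X\delta)\}>0$ for $\delta\ne0$.

For (i), Lemma 2.1 supplies $j$ and $z$ such that $\sigma_j\{W(z-\tau\mathbf 1)\}_j<0$, where $\sigma=2z-\mathbf 1$. Define
$$\chi(\alpha,\theta;W)=\sigma_j\Big\{w_{jj}(z_j-\tau)+\sum_{k\ne j}w_{jk}\,g(\alpha+\theta\sigma_k)\Big\}.$$
Then $\chi(0,0;W)>0$, while $\chi(0,\theta;W)<0$ for large $\theta$. By continuity there are a rectangle $K=[-\epsilon,\epsilon]\times[\theta_-,\theta_+]$ with $\theta_->0$, and a compact neighbourhood $\mathcal N$ of $W$ among positive definite matrices, such that
$$\chi(\alpha,\theta_-;W')>0>\chi(\alpha,\theta_+;W')\qquad\text{for }|\alpha|\le\epsilon,\ W'\in\mathcal N.$$

Let $\zeta$ be any random binary vector with all means $\tau$. For $0<\eta<1/2$ and $M>2$, take $X=(\mathbf 1,x)$, where

- with probability $\eta$, $x=0$;
- with probability $1/M$, $x_j=M^3\sigma_j$ and $x_k=\sigma_k$ for $k\ne j$;
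- with the remaining probability, $x=M(2\zeta-\mathbf 1)$.

This design satisfies A2. Write $\delta=(\alpha,\theta)$ and let $M\to\infty$. In the third class $g(X\delta)\to\zeta-\tau\mathbf 1$, which has mean zero. That class contributes only $O(M)$ to the second component of $H$. Hence, uniformly on $K\times\mathcal N$,
$$H_1(\delta;W')\to\eta\,(\mathbf 1^TW'\mathbf 1)\,g(\alpha),\qquad M^{-2}H_2(\delta;W')\to\chi(\alpha,\theta;W'). \tag{5}$$
For large $M$ the boundary test applies on $K$. ∎

**Proof of Theorem 3.2.** (i) Apply Theorem 4.2(iii), proved independently below, to $r(t)=e^{-t^2}$. It gives a binary vector $\zeta$ with means $\tau$ whose correlation matrix $C$ is Toeplitz, positive definite and not $\tau$-proper. Use this $\zeta$ and $W=C^{-1}$ in the preceding construction.

In the third class, the indicator vector $I(\varepsilon<X\delta)$ equals $\zeta$ with probability tending to one as $M\to\infty$, uniformly on $K$. This holds for any joint law of the errors. Since $C$ is Toeplitz, it follows that
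$$\sup_{\delta\in K}\|\bar C(\delta)-C\|=O(\eta)+o(1).$$
Choose $\eta$ small and then $M$ large, so that $\bar C(\delta)^{-1}\in\mathcal N$ on $K$. The matrix $\bar C(\delta)$ is continuous by A1. Because (5) is uniform over $\mathcal N$, the boundary test applies to $H(\delta;\bar C(\delta)^{-1})$.

(ii) By Theorem 3.1(ii), it suffices to show that $\bar C(\delta)$ is $\tau$-proper at any root $\delta$.

Let $n=2$. The intercept equation says that the probabilities of the two events $\{\varepsilon_j<x_j^T\delta\}$ average to $\tau$. Swap their indicators with probability $1/2$. The resulting pair has means $\tau$ and correlation matrix $\bar C(\delta)$. The best linear predictor from one binary variable is the conditional probability, so it lies in $[0,1]$.

Let $n=3$ and $\tau=1/2$. Reverse the vector of residual signs with probability $1/2$, and call the result $\sigma\in\{-1,1\}^3$. Then $\bar C(\delta)=E(\sigma\sigma^T)=(c_{jk})$. The coefficients $b_k=-w_{3k}/w_{33}$ satisfy
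$$|b_1\pm b_2|=\frac{|c_{13}\pm c_{23}|}{1\pm c_{12}}=\frac{|E\{\sigma_3(\sigma_1\pm\sigma_2)\}|}{E|\sigma_1\pm\sigma_2|}\le1.$$
Thus $|b_1|+|b_2|\le1$, which is $s_3\ge0$. The same argument applies to the other two rows. ∎

**Proof of Theorem 3.3.** Put $H_m(\delta;W)=-U(\beta_\tau+\delta;W)/m$. This is linear in $W$, and its summands are built from bounded multiples of indicators of half-spaces. Half-spaces and their pairwise intersections form VC classes. The function classes here and in (1) are therefore Glivenko–Cantelli and Donsker (van der Vaart and Wellner, 1996, Sections 2.4–2.6). Since $H$ is bounded and uniformly continuous in $\delta$, A4 gives
$$\sup_\delta\|m^{-1}\tilde U(\beta_\tau+\delta;W)+H(\delta;W)\|\to0,\qquad \sup_\delta\|\hat C(\beta_\tau+\delta)-\bar C(\delta)\|\to0 \tag{6}$$
in probability. The first limit is uniform over bounded sets of $W$.

(i) For a unit vector $v$ and $t\ge\epsilon>0$, identity (4) gives
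$$v^TH(tv;W)\ge(\min_js_j)\,E\sum_j(x_j^Tv)\,g(\epsilon x_j^Tv).$$
The right side is continuous and positive on the unit sphere, so it has a positive lower bound. By (6), with probability tending to one, $\delta^T\tilde U(\beta_\tau+\delta;\hat W)<0$ whenever $\|\delta\|\ge\epsilon$. There is then no zero outside the ball of radius $\epsilon$, and the boundary test gives one inside. All zeros are therefore uniformly consistent.

The process $\sqrt m(H_m-H)$ is uniformly bounded in probability and asymptotically equicontinuous at $\delta=0$. Also $\|H(\delta;W)-G\delta\|/\|\delta\|$ is bounded and tends to zero with $\delta$. Averaging at $\delta+\Omega^{1/2}Z$, and using linearity in $W$, gives
$$-m^{-1}\tilde U(\beta_\tau+\delta;\hat W)=G\delta+H_m(0;W)+o_p(\|\delta\|+m^{-1/2}),$$
uniformly on shrinking neighbourhoods of zero. At the zeros this yields first $\delta=O_p(m^{-1/2})$ and then the stated expansion. The central limit theorem completes (i).

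(ii) This follows from (6) and the definition of persistence.

(iii) Fix $j$. Given the covariates, $y_{1j},\dots,y_{mj}$ are independent and have continuous distributions. Almost surely, no $\beta$ makes more than $p$ of their residuals vanish. Every $\beta$ thus has a neighbourhood on which $\hat C$ varies by $O(1/m)$, with a nonrandom constant.

By compactness, averaging $\hat C$ over sufficiently small balls gives a continuous function $C^*$ within $O(1/m)$ of $\hat C$ on $\beta_\tau+K$. By (6) and persistence, $\tilde U(\beta;C^*(\beta)^{-1})$ has a zero there with probability tending to one. Both matrices are then uniformly positive definite on this set. Replacing $C^*$ by $\hat C$ therefore changes $\tilde U$ by $O(1)$. ∎

**Proof of Theorem 4.1.** Each matrix $(e^{-\lambda|t_j-t_k|})$ with $0<\lambda\le\infty$ is positive definite, so $C$ is positive definite.

Let $\mathcal M$ be the class of positive definite matrices whose inverses have nonpositive off-diagonal entries and nonnegative row sums. It is closed under positive definite limits. By (2), it is also closed under taking principal submatrices. To show that $C\in\mathcal M$, we may therefore approximate and rescale. So assume that the times are integers and that $c(t)=\sum_la_lr_l^t$ is a finite sum with $a_l>0$ and distinct $r_l\in(0,1)$.

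Let $\Delta$ be the graph Laplacian of the cycle of length $N$, and let $u_l=(1-r_l)^2/r_l$. The entry of $(\Delta+u_lI)^{-1}$ at lag $d$ is
$$\frac{r_l}{1-r_l^2}\cdot\frac{r_l^d+r_l^{N-d}}{1-r_l^N}.$$
Hence $C$ is the limit, as $N\to\infty$, of principal submatrices of $R(\Delta)$, where
$$R(z)=\sum_l\frac{a_l(1-r_l^2)/r_l}{z+u_l}.$$
This function decreases between its poles. Its zeros $-v_l$ are simple, with one between each two consecutive poles. Partial fractions give
$$\frac1{R(z)}=az+b-\sum_l\frac{\gamma_l}{z+v_l},\qquad a>0,\quad v_l>0,\quad \gamma_l=-\frac1{R'(-v_l)}>0.$$
Each $(\Delta+v_lI)^{-1}$ is entrywise nonnegative, so $R(\Delta)^{-1}$ has nonpositive off-diagonal entries. Its row sums equal $1/R(0)>0$. Thus $C\in\mathcal M$.

Return to general $c$ and general times. We show that the row sums $\omega=C^{-1}\mathbf 1\ge0$ are positive. The function $P(t)=\sum_k\omega_kc(|t-t_k|)$ equals $1$ at every visit. Suppose that $\omega_j=0$.

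If $t_j$ lies beyond all visits with positive $\omega_k$, then $P(t_j)<1$, because $c$ is nonincreasing and $c(t)<c(0)$ for $t>0$. Otherwise $t_j$ lies between two consecutive such visits $t_k<t_l$. Every nonzero term of $P$ is convex on $[t_k,t_l]$, and the $k$th lies strictly below its chord at $t_j$. Again $P(t_j)<1$. Both cases are contradictions.

In case (a), put $\varphi(x)=\Pr\{\phi(x,\eta)<0\}-\tau$. The covariance of the indicators at lag $t>0$ is $\langle\varphi,P_t\varphi\rangle$, where $P_t$ is the self-adjoint transition semigroup. By the spectral theorem this is the Laplace transform of a positive measure of mass $\|\varphi\|^2\le\tau(1-\tau)$. Put the remaining mass at $\infty$ and normalize.

In case (b), the Hermite expansion of an indicator gives $c(t)=\sum_{k\ge1}a_kr(t)^k$, with $a_k\ge0$ and $\sum a_k=1$. Exponential mixtures are closed under products and mixtures. ∎

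The remaining proofs use one more fact. A symmetric Toeplitz matrix with first row $(\rho_0,\rho_1,\rho_2,\rho_3)$ acts on vectors $(x_1,x_2,x_2,x_1)$ and $(x_1,x_2,-x_2,-x_1)$ through the respective blocks
$$S=\begin{pmatrix}\rho_0+\rho_3&\rho_1+\rho_2\\\rho_1+\rho_2&\rho_0+\rho_1\end{pmatrix},\qquad A=\begin{pmatrix}\rho_0-\rho_3&\rho_1-\rho_2\\\rho_1-\rho_2&\rho_0-\rho_1\end{pmatrix}. \tag{7}$$

**Proof of Theorem 4.2.** Every sign pattern has positive probability, so $C_\tau=(c_{jk})$ is positive definite. Also $C_\tau=C_{1-\tau}$. By Lemma 2.1, failure of properness can be checked on a principal submatrix. For three visits, the coefficients for predicting the third are
$$b_1=\frac{c_{13}-c_{12}c_{23}}{1-c_{12}^2},\qquad b_2=\frac{c_{13}+c_{23}}{1+c_{12}}-b_1,$$
and properness requires
$$\sum_{k=1}^2(b_k^++\kappa b_k^-)\le1. \tag{8}$$

Let $z=\Phi^{-1}(\tau)$. As $\tau\to0$, a standard normal pair with correlation $r\in[0,1)$ satisfies
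$$\Pr(\xi_1<z,\xi_2<z)=\tau^{2/(1+r)+o(1)}$$
(Ledford and Tawn, 1996). Hence $c_{jk}=\tau^{d_{jk}+o(1)}$ if $r_{jk}>0$, while $c_{jk}=0$ if $r_{jk}=0$.

(i) Label the visits so that $d_{12}+d_{23}<d_{13}\le1$. Then $b_1=-\tau^{d_{12}+d_{23}+o(1)}$. So $\kappa b_1^-\to\infty$, and (8) fails.

(ii) Put $D=C_\tau-I$. The strict triangle inequalities give $D^2\le\eta D+\eta^2I$ entrywise, for some $\eta\to0$. By induction, $D^k\le(2\eta)^{k-1}(D+\eta I)$. In the series $W=I-D+\sum_{k\ge2}(-D)^k$, the off-diagonal entries are therefore $-c_{jk}\{1+O(\eta)\}<0$. The row sums tend to $1$, so eventually all $s_j>0$.

(iii) Let $\lambda_2$ and $\lambda_4$ be the spectral moments. Nondegeneracy excludes a spectrum supported on a set $\{\pm\lambda\}$, so $\lambda_4>\lambda_2^2>0$. From $r(t)=1-\lambda_2t^2/2+\lambda_4t^4/24+o(t^4)$ we obtain, for $t>0$,
$$\arccos r(t)=\sqrt{\lambda_2}\,t\{1-\gamma t^2+o(t^2)\},\qquad \gamma=\frac{\lambda_4-\lambda_2^2}{24\lambda_2}>0.$$
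The derivative of the bivariate normal distribution function in its correlation is the bivariate density. The correlation of the indicators at lag $\ell$ therefore satisfies
$$1-c_\ell=\frac1{2\pi\tau(1-\tau)}\int_0^{\arccos r(\ell h)}\exp\Big(-\frac{z^2}{1+\cos u}\Big)du. \tag{9}$$
Thus $c_\ell=1-\ell x+O(x^3)$, where $x$ is a positive constant times $h$. It follows that $b_1=-x/2+O(x^2)$ and $b_2=1-x/2+O(x^2)$. The left side of (8) equals $1+(\kappa-1)x/2+O(x^2)$. This exceeds $1$ for small $h$ if $\tau\ne1/2$.

If $\tau=1/2$, then (9) gives $c_\ell=1-\ell x+\ell^3y+o(y)$, where $y=\gamma h^2x>0$. Take four visits and $\sigma=(1,1,1,-1)=(0,1,1,0)+(1,0,0,-1)$. By (7),
$$(W\sigma)_2=\frac{1+c_3}{\det S}-\frac{c_1-c_2}{\det A}.$$
Substitution gives
$$\frac{\det S}{1+c_3}=1+c_1-\frac{(c_1+c_2)^2}{1+c_3}=2x+10y+o(y),$$
$$\frac{\det A}{c_1-c_2}=\frac{(1-c_3)(1-c_1)}{c_1-c_2}-(c_1-c_2)=2x-2y+o(y).$$
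Hence $(W\sigma)_2<0$ for small $h$, which violates Lemma 2.1(c). ∎

**Proof of Corollary 4.1.** For $\alpha\le1$, $e^{-t^\alpha}$ is the Laplace transform of a positive stable law. The Matérn function is exponential for $\nu=1/2$. For $\nu<1/2$ it is, up to the time scale, proportional to $\int_1^\infty e^{-\lambda t}(\lambda^2-1)^{-\nu-1/2}d\lambda$. Theorem 4.1 applies in these cases.

In the other cases, $d(t)=\{1-r(t)\}/\{1+r(t)\}$ is regularly varying at zero, with index $\alpha>1$ or $\min(2\nu,2)>1$. So $d(2h)>2d(h)$ for small $h$, and Theorem 4.2(i) applies to three equally spaced visits. ∎

**Proof of Theorem 5.1.** The statement about the frozen equation follows from Theorems 4.1 and 3.1(iii).

Let $v=(-3,-1,1,3)^T$, and write $X\delta=\alpha_k\mathbf 1+\theta_kv$ in group $k\in\{0,1\}$. The error in that group's slope is $2\theta_k$. After an invertible linear change, the updated equations are
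$$\mathbf 1^T\bar C^{-1}g(\alpha_k\mathbf 1+\theta_kv)=0,\qquad v^T\bar C^{-1}g(\alpha_k\mathbf 1+\theta_kv)=0,\qquad k=0,1. \tag{10}$$
We first work on the segment $\alpha_0=\theta_0=\alpha_1=0$, $\theta_1=\theta\in[1,3]$.

By (9), $C_{1/2}$ has lag correlations $c_\ell=(2/\pi)\arcsin(0.9^\ell)$. To four decimals these are $0.7129$, $0.6011$ and $0.5200$. Let $\sigma$ be the sign vector of $\theta v-\varepsilon$. Let $T(\sigma)$ be the Toeplitz matrix with lag entries $t_\ell=\sum_j\sigma_j\sigma_{j+\ell}/(4-\ell)$. Then (1) gives
$$2\bar C=C_{1/2}+E\,T(\sigma). \tag{11}$$

Put $a=2\Phi(\theta)-1$ and $b=2\Phi(3\theta)-1$. For a Toeplitz matrix with unit diagonal and lag entries $\rho_\ell$, define the affine functions
$$N=b(3-4\rho_1+\rho_2)+a(1-3\rho_1+3\rho_2-\rho_3),\qquad Q=1-\rho_1-\rho_2+\rho_3.$$
To three decimals, $N(C_{1/2})=0.750\,b+0.145\,a$ and $Q(C_{1/2})=0.206$. Up to reversal and a global change of sign there are six patterns $\sigma$, listed in Table 1.

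**Table 1.** The determinants, rounded to two decimals, are those of the blocks (7) of $C_{1/2}+T(\sigma)$. The last two columns are evaluated at $T(\sigma)$.

| $\sigma$ | $(t_1,t_2,t_3)$ | $\det S$ | $\det A$ | $N$ | $Q$ |
|---|---|---|---|---|---|
| $++++$ | $(1,1,1)$ | 2.09 | 0.13 | $0$ | $0$ |
| $+-+-$ | $(-1,1,-1)$ | 0.88 | 2.11 | $8b+8a$ | $0$ |
| $+++-$ | $(1/3,0,-1)$ | 1.92 | 2.17 | $5b/3+a$ | $-1/3$ |
| $++--$ | $(1/3,-1,-1)$ | 4.21 | 0.28 | $2b/3-2a$ | $2/3$ |
| $+--+$ | $(-1/3,-1,1)$ | 8.38 | 0.17 | $10b/3-2a$ | $10/3$ |
| $++-+$ | $(-1/3,0,1)$ | 7.41 | 0.73 | $13b/3+a$ | $7/3$ |

*Positive definiteness.* All the blocks in Table 1 have positive diagonals and positive determinants. By (11), $\bar C$ is positive definite on the segment. From now on $S$, $A$ and $\rho_\ell$ refer to $\bar C$.

*The slope equation of group 1.* Since $2g(\theta v)=(-b,-a,a,b)^T$,
$$v^T\bar C^{-1}g(\theta v)=(3,1)A^{-1}(b,a)^T=N(\bar C)/\det A.$$
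At $\theta=1$ we have $a=0.6827$ and $b=0.9973$ to four decimals. The smallest entry in the $N$ column is $2b/3-2a>-0.71$. Hence $2N(\bar C)>0.84-0.71>0$.

At $\theta=3$ the pattern $(-,-,+,+)$ has probability at least $1-2\Phi(-3)-2\Phi(-9)>0.997$. Its value of $N$ is below $-1.32$, and no value exceeds $16$. Hence
$$2N(\bar C)<0.90-0.997\times1.32+0.003\times16<0.$$

*The intercept weights.* By (7), $\bar C^{-1}\mathbf 1=(\omega_1,\omega_2,\omega_2,\omega_1)^T$, where
$$\omega_1=\frac{1-\rho_2}{\det S}>0,\qquad \omega_2=\frac{Q(\bar C)}{\det S}.$$
The patterns with negative $Q$ all have $\sigma_2=\sigma_3$. That event has probability at most $2\Phi(-1)<0.32$. So $2Q(\bar C)>0.20-0.32/3>0$, and $\omega_2>0$.

*Persistence.* By continuity, for small $\epsilon$ the matrix $\bar C$ is positive definite and $\omega_1,\omega_2>0$ throughout
$$K=\{\|(\alpha_0,\theta_0)\|\le\epsilon\}\times\{|\alpha_1|\le\epsilon\}\times\{1\le\theta_1\le3\}.$$
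The slope equation of group 1 keeps its opposite signs on the faces $\theta_1=1$ and $\theta_1=3$. The left side of its intercept equation is
$$\omega_1\{g(\alpha_1+3\theta_1)+g(\alpha_1-3\theta_1)\}+\omega_2\{g(\alpha_1+\theta_1)+g(\alpha_1-\theta_1)\}.$$
This has the sign of $\alpha_1$, because $g$ is odd and strictly increasing.

For group 0, put $u=\alpha_0\mathbf 1+\theta_0v$. The inner product of $(\alpha_0,\theta_0)$ with its two expressions in (10) is
$$u^T\bar C^{-1}g(u)=g'(0)\,u^T\bar C^{-1}u+o(\|u\|^2).$$
This is positive on $\|(\alpha_0,\theta_0)\|=\epsilon$ when $\epsilon$ is small.

The boundary test now gives a persistent false root in $K$. Changing the sign of $\delta$ and exchanging the two groups gives three more such sets. The four sets are disjoint when $\epsilon<1$. ∎
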